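# Exact Rates for Transported Sparse Grid Quadrature and the Cost of Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast Clenshaw–Curtis sparse grids converge on $C^k_{\rm mix}([0,1]^d)$ after being pushed through a smooth map, and how much is lost by requiring this map to be invertible. The rate is governed by the *coupling order* $r$, the largest number of nonzero entries in a row of the Jacobian. Up to logarithms, the worst-case error with $m$ nodes is at most $m^{-k/r}$ for every product source, and at most $m^{-1/2-(2k-1)/(2r)}$ for almost every product source with quadratic marginal densities. The second exponent cannot be improved on average over sources. For an invertible map it cannot be improved for any source. Two regimes result. In the *invertible regime*, a generic target forces $r=d$. In the *augmented regime*, the source has one additional coordinate, and every smooth positive target is generated exactly by a smooth map with $r\le2$. The known rate $m^{-k/d}$ then improves, in every dimension, to $m^{-k/2}$ for the uniform source and to $m^{-k/2-1/4}$ for almost every quadratic source. We also obtain a PAC (probably approximately correct) bound with dimension-independent algebraic rates.

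## 1. Introduction

Sparse grids integrate functions with bounded mixed derivatives of order $k$ at the rate $m^{-k}$, up to logarithms [20], but they are built for product measures. The *learning to integrate* (LtI) method [9] applies them to a general target $\mu$ on $[0,1]^d$. It learns a normalizing flow $\Phi$ from a product source $\nu$ to $\mu$, moves the nodes by $\Phi$, and keeps the weights.

Gottschalk, Partow and Riedlinger [10] proved that this method is consistent, with quadrature rate $m^{-k}$ for product targets and $m^{-k/d}$ for general ones. They explain the gap by a rigidity result: a diffeomorphism that preserves $C^k_{\rm mix}$ under composition acts coordinatewise. This shows that the usual error bound does not apply, but it gives no lower bound on the error. A related difficulty appears for transported quasi-Monte Carlo points. There the Faà di Bruno formula leads to assumptions on all derivatives of the integrand up to order $d$, merely to obtain first-order convergence [1, 3, 18, 23]. See also [16, Remark 3.11].

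The quadrature step of LtI never evaluates $\Phi^{-1}$, so the source need not have the dimension of the target. We therefore ask: *is the dimension dependence of the rate caused by the target, or by the invertibility of the transport?*

For smooth targets and smooth maps, the cause is invertibility. The table lists the best exponents $\alpha$ for which the rate $m^{-\alpha}$ is attained on $C^k_{\rm mix}$, up to logarithms, for almost every source with quadratic marginal densities.

| Target | Maps | Exponent | Matching lower bound |
|---|---|---|---|
| generic | diffeomorphisms of $[0,1]^d$ | $\frac12+\frac{2k-1}{2d}$ | for every map and every source |
| any non-product | $[0,1]^D\to[0,1]^d$, any $D$ | $\frac k2+\frac14$, attained at $D=d+1$ | for every map, on average over any ball of sources |

Both rows follow from a single rate formula for arbitrary smooth maps. For the second row we also show that every smooth positive density is exactly a smooth one-parameter mixture of product densities.

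Several ideas come from earlier work. Auxiliary coordinates were added to neural ODEs in [8] to increase their expressive power. Sparsity of triangular maps under conditional independence is studied in [21], and finite mixtures of product densities in [15]. Quasi-Monte Carlo rules for finite mixtures treat the components separately [5] or select one with an extra coordinate [12]. In our setting the mixture must be exact and smooth in that coordinate, because one fixed sparse grid integrates over it. The gain of half an order from randomizing a rule goes back to Bakhvalov; our random change of source is closest to the random dilations of Krieg and Novak [17]. The lower bounds use stationary phase as in lattice point counting [11], and for $k=1$ the exponent $\frac12+\frac1{2d}$ is familiar from the discrepancy of curved sets [2]. To our knowledge, the rate formula, the smooth mixture representation and the comparison of the two regimes are new.

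Our setting differs from [10] in that densities and maps are $C^\infty$. Only the integrand has finite smoothness.

Section 2 fixes the framework, and Section 3 collects the sparse grid estimates. Section 4 determines the coupling order in both regimes. Section 5 establishes the rate formula, and Section 6 derives the main theorem and a PAC bound. Section 7 discusses what remains open. The lower bounds are proved in Appendix A.

## 2. Learning to Integrate with Generators

### 2.1. Sources, Targets and Generators

Let $\Omega_d=[0,1]^d$ with $d\ge2$, let $\lambda$ be Lebesgue measure, and write $Ih=\int h\,d\lambda$. *Smooth* means $C^\infty$ up to the boundary.

A *target* is a probability measure $\mu$ on $\Omega_d$ with a smooth, strictly positive density $f_\mu$. A *source* is a product probability measure $\nu$ on $\Omega_D$ with a smooth, strictly positive density $f_\nu$. The diffeomorphism $F_\nu$ of $\Omega_D$ applies the marginal distribution functions of $\nu$ coordinatewise.

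A *generator* of $\mu$ is a smooth map $G\colon\Omega_D\to\Omega_d$ with $G_*\lambda=\mu$. It is *invertible* if $D=d$ and $G$ is a diffeomorphism. The Knothe–Rosenblatt map from $\lambda$ to $\mu$ is an invertible generator. The smooth maps $\Phi$ with $\Phi_*\nu=\mu$ are exactly the maps $G\circ F_\nu$ with $G$ a generator of $\mu$.

### 2.2. Worst-Case Error

Let $\|g\|_{C^k_{\rm mix}}=\max\{\|\partial^\beta g\|_\infty:\beta_i\le k\text{ for all }i\}$, where $g$ may be complex-valued. Fix an integer $k\ge1$. With the sparse grid rule $Q_\ell$ of Section 3, the worst-case quadrature error of LtI is

$$
\varepsilon_\ell(G,\nu)=\sup_{\|g\|_{C^k_{\rm mix}}\le1}\Big|\int g\,d\mu-Q_\ell\big(f_\nu\cdot g\circ G\circ F_\nu\big)\Big| .
$$

As in [10], the source density is absorbed into the weights. The target affects only the nodes.

Constants implied by $\lesssim$ do not depend on the level or on the integrand. They may depend on the dimensions, the smoothness indices, the generator and the source. In rate bounds $\ell$ is large, and $c$ is an exponent that depends only on $d,D,k$.

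## 3. Sparse Grid Estimates

### 3.1. The Clenshaw–Curtis Sparse Grid

Write $x=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$, and set

$$
\sigma(n):=\int_0^1\cos(n\theta)\,dx=\begin{cases}(1-n^2)^{-1},&n\text{ even},\\0,&n\text{ odd}.\end{cases}
$$

Let $U_{-1}=0$ and let $U_0$ be the midpoint rule. For $l\ge1$, let $U_l$ be the interpolatory rule with nodes $x_j$ at the angles $\theta_j=j\pi/N$, where $0\le j\le N=2^l$. Its weights $w_j$ are positive [14]. We identify rules with measures.

Let $[n]_l=\operatorname{dist}(n,2^{l+1}\mathbb Z)$. At the nodes, $\cos n\theta$ equals $\cos([n]_l\theta)$, which is a polynomial in $x$ of degree at most $2^l$. Hence

$$
U_l(\cos n\theta)=\sigma([n]_l),\qquad l\ge1. \tag{3.1}
$$

Discrete Fourier inversion gives $w_j=N^{-1}\sum_{-N<n\le N}\sigma(n)\cos n\theta_j$, halved at the two endpoints. The full series sums to $\frac\pi2|\sin\theta_j|$, so $w_j=\frac\pi{2N}\sin\theta_j+O(N^{-2})$ and $w_0+\dots+w_j=x_j+O(N^{-1})$. The quantile function $T_l$ of $U_l$ therefore satisfies

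$$
(T_l)_*\lambda=U_l,\qquad |T_l(x)-x|\lesssim2^{-l}. \tag{3.2}
$$

For $\mathbf l\in\mathbb N_0^D$ put $|\mathbf l|=\sum_jl_j$, and define

$$
\Delta_{\mathbf l}=\bigotimes_{j=1}^D(U_{l_j}-U_{l_j-1}),\qquad Q_\ell=\sum_{|\mathbf l|\le\ell}\Delta_{\mathbf l}.
$$

The rule $Q_\ell$ has $m\asymp2^\ell\ell^{D-1}$ nodes, and the absolute values of its weights sum to $O(\ell^D)$. The full tensor rules converge for continuous $h$. Thus $(I-Q_\ell)h=\sum_{|\mathbf l|>\ell}\Delta_{\mathbf l}h$ whenever $h$ is continuous and this series converges absolutely.

De la Vallée Poussin means of the Chebyshev series give linear operators $P_l$ into the polynomials of degree at most $(2^l-2)/3$ such that $\|h-P_lh\|_\infty\lesssim2^{-sl}\|h\|_{C^s}$ for every $s\in\mathbb N_0$ [7]. We set $P_l=0$ for $l\le0$. Applying this estimate in one variable at a time gives

$$
\Big\|\bigotimes_j(1-P_{l_j})h\Big\|_\infty\lesssim2^{-s|\mathbf l|}\|h\|_{C^s_{\rm mix}}. \tag{3.3}
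$$

Since $(U_l-U_{l-1})P_l=0$, we recover the classical bound [20]

$$
|\Delta_{\mathbf l}h|\lesssim2^{-s|\mathbf l|}\|h\|_{C^s_{\rm mix}}. \tag{3.4}
$$

### 3.2. Quadratic Sources

For $a=(a',a'')\in\mathbb R^2$ let

$$
F_a(x)=x+x(1-x)(a'+a''x),\qquad\mathcal A=\{a:F_a'>0\text{ on }[0,1]\}.
$$

The set $\mathcal A$ is open. The functions $F_a'$ with $a\in\mathcal A$ are the positive probability densities that are polynomials of degree at most two.

For $a\in\mathcal A^D$, the *quadratic source* $\nu_a$ has marginal densities $F'_{a_j}$. In particular $\nu_0=\lambda$. "Almost every" refers to Lebesgue measure on $\mathcal A^D$, and a *ball of sources* is a closed ball $B\subset\mathcal A^D$ of positive radius.

For $a\in\mathcal A$ define $U_l^ah=U_l(F_a'\cdot h\circ F_a)$ and $R_l^a=U^a_l-\lambda$. We write $\|\cdot\|_{\rm TV}$ for the total variation norm.

**Lemma 3.1 (Pair correlation).** *Let $a$ be random with a smooth density $\omega$ of compact support in $\mathcal A$. Then, for $l\ge-1$,*

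$$
\big\|\mathbb E[R_l^a\otimes R_l^a]\big\|_{\rm TV}\lesssim(l+2)^2\,2^{-l}.
$$

*Proof.* We may assume $l\ge1$. Then $U_l$ is exact for quadratics, so $\Pi=\mathbb E[U^a_l\otimes U_l^a]$ is a probability measure on $\Omega_2$. Its marginals are $\mathbb EU_l^a$. Expanding the product shows that the norm in question is at most $3\|\Pi-\lambda\|_{\rm TV}$.

*Step 1: a density below $\Pi$.* The affine map $a\mapsto(F_a(x),F_a(x'))$ has absolute determinant

$$
J(x,x')=x(1-x)\,x'(1-x')\,|x-x'|.
$$

If $J(x,x')>0$, let $a$ solve $F_a(x)=u$ and $F_a(x')=u'$, and put

$$
p_{u,u'}(x,x')=\frac{\omega(a)F_a'(x)F_a'(x')}{J(x,x')}.
$$

Otherwise put $p_{u,u'}(x,x')=0$. Discarding the pairs of nodes with $J=0$, we obtain

$$
\Pi\ge P(u,u')\,du\,du',\qquad P(u,u')=\iint p_{u,u'}(T_lx,T_lx')\,dx\,dx'.
$$

*Step 2: estimates for $p_{u,u'}$.* Fix $(u,u')$ with $J(u,u')>0$. The map $a\mapsto(x,x')=(F_a^{-1}u,F_a^{-1}u')$ is injective on $\mathcal A$, with absolute Jacobian $J(x,x')/(F_a'(x)F_a'(x'))$. Hence $p_{u,u'}$ is the density of the image of $\omega$ and has integral one.

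For $a\in\operatorname{supp}\omega$, the maps $F_a$ are uniformly bi-Lipschitz and fix $0$ and $1$. On the support of $p_{u,u'}$, each factor of $J(x,x')$ is therefore comparable to the corresponding factor of $J(u,u')$. In particular, this support is compact in $\{J>0\}$ and has area $\lesssim J(u,u')$.

Differentiating the equations for $a$ with respect to $x$ gives

$$
x(1-x)\,(1,x)\cdot\partial_xa=-F_a'(x),\qquad(1,x')\cdot\partial_xa=0.
$$

So $|\partial_xa|\lesssim(x(1-x)|x-x'|)^{-1}$, and the same bound holds for $|\partial_x\log J|$. By symmetry in $x$ and $x'$,

$$
\operatorname{Lip}(p_{u,u'})\lesssim\frac{L(u,u')}{J(u,u')},\qquad L(u,u')=\frac1{|u-u'|}\Big(\frac1{u(1-u)}+\frac1{u'(1-u')}\Big).
$$

*Step 3: conclusion.* Restrict the integral defining $P$ to the support of $p_{u,u'}$ and use (3.2). This gives $P\ge1-C2^{-l}L$. Since $\Pi$ and $\lambda$ have the same mass,

$$
\|\Pi-\lambda\|_{\rm TV}=2(\lambda-\Pi)^+(\Omega_2)\le2\iint\min(1,C2^{-l}L)\,du\,du'\lesssim l^22^{-l}.\qquad\square
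$$

For $a\in\mathcal A^D$ set $\Delta^a_{\mathbf l}h=\Delta_{\mathbf l}(f_{\nu_a}\cdot h\circ F_{\nu_a})$.

**Lemma 3.2 (Gain of half an order).** *If $a_1,\dots,a_D$ are independent with density $\omega$, then for every $s\in\mathbb N_0$,*

$$
\mathbb E|\Delta_{\mathbf l}^ah|^2\lesssim(|\mathbf l|+2)^{2D}\,2^{-(2s+1)|\mathbf l|}\,\|h\|^2_{C^s_{\rm mix}}.
$$

*Proof.* We have $U^a_l-U^a_{l-1}=R^a_l-R^a_{l-1}$. It thus suffices to prove the bound for $R=\bigotimes_jR^{a_j}_{l_j}$ with all $l_j\ge-1$.

If $q$ is a polynomial, then $F_a'\cdot q\circ F_a$ has degree at most $3\deg q+2$. Hence $R_l^aP_l=0$, and $Rh=R\tilde h$ for $\tilde h=\bigotimes_j(1-P_{l_j})h$. By independence,

$$
\mathbb E|R\tilde h|^2\le\|\tilde h\|_\infty^2\prod_j\big\|\mathbb E[R^{a_j}_{l_j}\otimes R^{a_j}_{l_j}]\big\|_{\rm TV}.
$$

Now apply (3.3) and Lemma 3.1. $\square$

## 4. Transport Theory

### 4.1. The Coupling Order

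The *coupling order* of a generator is

$$
r(G)=\max_{1\le i\le d}\ \max_{x\in\Omega_D}\ \#\{j:\partial_jG_i(x)\ne0\}.
$$

Composition with $F_\nu$ does not change this number. Call a point *regular* if all the sets $S_i=\{j:\partial_jG_i\neq0\}$ are constant near it. The boundaries of the open sets $\{\partial_jG_i\ne0\}$ are nowhere dense, so the regular points form an open dense set.

**Lemma 4.1 (Composition bound).** *Let $r=r(G)$. For smooth $g$ and $s\in\mathbb N_0$,*

$$
\|g\circ G\|_{C^s_{\rm mix}}\le C\|g\|_{C^{rs}_{\rm mix}},
$$

*where $C$ depends only on $d,D,s$ and a bound for $\|G\|_{C^s_{\rm mix}}$.*

*Proof.* Let $\beta_j\le s$ for all $j$, and expand $\partial^\beta(g\circ G)$ by the chain rule near a regular point. A derivative in $x_j$ produces a derivative of $g$ in $y_i$ only if $j\in S_i$. So $g$ is differentiated at most $\sum_{j\in S_i}\beta_j\le rs$ times in $y_i$. This proves the bound at regular points, and it extends by continuity. $\square$

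**Lemma 4.2 (Cylinder structure).** *Let $\phi$ be smooth on $\Omega_D$ with at most $r$ nonzero first derivatives at each point. Let $S\subset\{1,\dots,D\}$ have $r$ elements. Then*

$$
\{x:\partial_j\phi(x)\ne0\text{ for all }j\in S\}=\{x:x_S\in O\}
$$

*for a relatively open $O\subset\Omega_r$, and on this set $\phi$ depends only on $x_S$.*

*Proof.* The set on the left is relatively open, and $\partial_j\phi=0$ on it for $j\notin S$. So $\phi$ and $\nabla\phi$ are locally independent of $x_{S^c}$ there. For a point $x$ of this set, the points of the slice $\{x':x'_S=x_S\}$ at which $\nabla\phi(x')=\nabla\phi(x)$ form a nonempty open and closed subset. They therefore fill the slice. $\square$

**Corollary 4.3 (Coupling order one).** *If $\mu$ has a generator with $r(G)\le1$, for any $D$, then $\mu$ is a product measure.*

*Proof.* For fixed $i$, the sets $\{\partial_jG_i\ne0\}=\{x_j\in O_j\}$ are pairwise disjoint. Hence at most one is nonempty, and $G_i$ depends on at most one variable. Two components cannot share their variable, since their joint law would then lie on a smooth curve. The components are thus independent. $\square$

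### 4.2. The Invertible Regime

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree at most $d^2$, modulo constants. For $P\in\mathcal P$, let $\mu_P$ be the target with density proportional to $e^Pf_\mu$. The next proof is a count of Taylor coefficients, of the kind Hilbert used for superpositions of analytic functions.

**Proposition 4.4 (Invertibility forces full coupling).** *Let $\mu$ be any target. For almost every $P\in\mathcal P$, every invertible generator of $\mu_P$ has coupling order $d$.*

*Proof.* Put $p=d^2$, and suppose that $G$ is an invertible generator of $\mu_P$ with $r(G)<d$. Near an interior regular point $x$, each $G_i$ is independent of some variable $x_{j(i)}$. Near $y=G(x)$, the change-of-variables formula reads

$$
P=-\log|\det DG|\circ G^{-1}-\log f_\mu+\text{const}.
$$

Take Taylor polynomials of degree $p$ at $y$. This expresses $P$ as a fixed smooth function of the numbers $\partial^\beta G_i(x)$ with $0\le|\beta|\le p+1$. The function is defined wherever $G(x)$ is interior and $DG(x)$ is invertible.

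For each of the finitely many choices of $j(\cdot)$, these numbers range over a space of dimension $d\binom{p+d}{d-1}$. On the other hand, $\binom{p+d}{d-1}>d$, so

$$
\dim\mathcal P=\binom{p+d}d-1=\Big(d+\frac1d\Big)\binom{p+d}{d-1}-1>d\binom{p+d}{d-1}.
$$

The exceptional $P$ thus lie in finitely many smooth images of lower-dimensional spaces. These are null sets. $\square$

### 4.3. The Augmented Regime

**Lemma 4.5 (Smooth mixture representation).** *For every target $\mu$ there are a compact interval $Z$ and smooth, strictly positive functions $q_1,\dots,q_d$ on $[0,1]\times Z$ such that*

$$
f_\mu(y)=\int_Z\prod_{i=1}^dq_i(y_i,z)\,dz. \tag{4.1}
$$

*Proof. Step 1: functions close to one.* We claim that there is $\delta_0>0$, depending only on $d$, with the following property. If $\gamma$ is smooth and real with $\|\gamma\|_{C^{2d}}\le\delta_0$, then $1+\gamma$ has a representation (4.1) with $Z=[0,1]$, in which $q_i\ge\frac12$ and $q_i-1$ vanishes to infinite order at $z=0$.

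Expand $\gamma=\sum_{n\ge1}c_n\prod_iT_{n,i}(y_i)$ in products of Chebyshev polynomials on $[0,1]$, listed by nondecreasing total degree. The $n$-th product has degree between $n^{1/d}-1$ and $n$. Decay of Fourier coefficients and Markov's inequality give, for every $s$,

$$
|c_n|\le C_s\|\gamma\|_{C^s}\,n^{-s/d},\qquad\|T_{n,i}\|_\infty=1,\qquad\|T_{n,i}\|_{C^s}\le C_sn^{2s}. \tag{4.2}
$$

Let $\Sigma=\{\epsilon\in\{\pm1\}^d:\prod_i\epsilon_i=1\}$. Choose translates $\varphi_\epsilon$, $\epsilon\in\Sigma$, of one nonnegative smooth bump, with disjoint supports in $(0,1)$ and $\sum_\epsilon\int\varphi_\epsilon^d=1$. Set $b_i=\sum_\epsilon\epsilon_i\varphi_\epsilon$. Summing over the signs gives

$$
\int_0^1\prod_{i=1}^db_i=1,\qquad\int_0^1\prod_{i\in A}b_i=0\quad\text{for }\emptyset\ne A\subsetneq\{1,\dots,d\}. \tag{4.3}
$$

Let $Z_n=[\frac1{n+1},\frac1n]$, and let $\tau_n\colon Z_n\to[0,1]$ be the increasing affine bijection. Choose real numbers $t_{n,1},\dots,t_{n,d}$ of equal modulus with product $n(n+1)c_n$. Define $q_i(\cdot,0)=1$ and

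$$
q_i(y_i,z)=1+t_{n,i}\,T_{n,i}(y_i)\,b_i(\tau_nz),\qquad z\in Z_n.
$$

By (4.3), $\int_{Z_n}\prod_iq_i\,dz=|Z_n|+c_n\prod_iT_{n,i}(y_i)$. Summing over $n$ gives $1+\gamma$.

By (4.2), $t_{n,i}$ decays faster than every power of $n$, while each derivative costs only a fixed power of $n$. Hence $q_i$ is smooth and $q_i-1$ is flat at $z=0$. Finally, (4.2) with $s=2d$ gives $|t_{n,i}|^d\le C\delta_0$, so $q_i\ge\frac12$ if $\delta_0$ is small.

*Step 2: the general case.* Fix $0<\kappa<\min f_\mu$. The tensor Bernstein polynomials of $f_\mu-\kappa$ converge to it in $C^{2d}$. Each is a finite sum of products of nonnegative univariate polynomials. Adding a small constant to every factor, we approximate $f_\mu-\kappa$ arbitrarily well in $C^{2d}$ by a sum $\sum_{n=1}^K\prod_ih_{n,i}(y_i)$ with smooth $h_{n,i}>0$.

Let $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. For $1\le n\le K$ and $z\in[-n,-n+1]$, put

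$$
q_i(y_i,z)=1-\chi(z+n)+\chi(z+n)\,h_{n,i}(y_i).
$$

As the measure of $\{\chi\ne1\}\cap(0,1)$ tends to zero, the function $f_1=\int_{-K}^0\prod_iq_i\,dz$ tends to $\sum_n\prod_ih_{n,i}$ in $C^{2d}$. We can thus arrange that

$$
\|f_\mu-\kappa-f_1\|_{C^{2d}}<\kappa\delta_0. \tag{4.4}
$$

Apply Step 1 to $\gamma=(f_\mu-\kappa-f_1)/\kappa$ and rescale its $z$-interval to $[0,\kappa]$. The pieces join smoothly on $Z=[-K,\kappa]$, and the integral over $Z$ is $f_1+\kappa(1+\gamma)=f_\mu$. $\square$

Given $\kappa_0>0$ and a sequence $(M_s)$, let $\mathcal T$ be the class of targets with $f_\mu\ge\kappa_0$ and $\|f_\mu\|_{C^s}\le M_s$ for all $s$.

**Theorem 4.6 (One auxiliary coordinate).** *Every target has a generator $G\colon\Omega_{d+1}\to\Omega_d$ of the form*

$$
G(x_0,x_1,\dots,x_d)=\big(G_1(x_0,x_1),\dots,G_d(x_0,x_d)\big),\qquad\partial_{x_i}G_i>0.
$$

*In particular $r(G)\le2$. For each $s$, the norms $\|G\|_{C^s}$ are bounded uniformly over $\mu\in\mathcal T$.*

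*Proof.* By (4.1), the function $z\mapsto\prod_i\int_0^1q_i(y,z)\,dy$ is a smooth positive probability density on $Z$. Let $z(x_0)$ be its quantile function. Let $G_i(x_0,\cdot)$ be the quantile function of the density proportional to $q_i(\cdot,z(x_0))$. These maps are smooth by the implicit function theorem. Under $\lambda$, the pair $(G,z)$ has density $\prod_iq_i(y_i,z)$, so $G_*\lambda=\mu$.

For uniformity take $\kappa=\kappa_0/2$. The densities of $\mathcal T$ form a compact subset of $C^{2d}$, so finitely many functions $f_1$ suffice in (4.4). The bounds of Step 1 depend only on the norms $\|\gamma\|_{C^s}$. Hence the $q_i$ are uniformly bounded below and uniformly bounded in each $C^s$, which gives the bounds for $G$. $\square$

*Remark 4.7 (An augmented flow).* The map $(x_0,x)\mapsto(x_0,G(x_0,x))$ is a triangular diffeomorphism of $\Omega_{d+1}$. Its straight-line interpolation with the identity [19] has the same form. It is therefore the time-one flow of a velocity field that fixes $x_0$ and whose $i$-th component depends only on $(x_0,x_i,t)$.

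## 5. Convergence Rates of Transported Sparse Grids

In this section $G$ is a generator with coupling order $r$, and

$$
\alpha=\alpha(k,r):=\frac12+\frac{2k-1}{2r}.
$$

### 5.1. Upper Bounds

By higher-order reflection and a cut-off in each variable, every $g\in C^k_{\rm mix}(\Omega_d)$ extends to a $2\pi$-periodic function of comparable norm. We use this extension below.

**Theorem 5.1 (Every source).** *For every source $\nu$,*

$$
\varepsilon_\ell(G,\nu)\lesssim m^{-k/r}(\log m)^c.
$$

*The constant depends on $G$ only through a bound for $\|G\|_{C^{k+1}_{\rm mix}}$.*

*Proof.* Let $\|g\|_{C^k_{\rm mix}}\le1$. Tensor products of differences of dyadic de la Vallée Poussin means give a decomposition $g=\sum_{\mathbf j\in\mathbb N_0^d}g_{\mathbf j}$. Here $g_{\mathbf j}$ is a trigonometric polynomial of degree at most $2^{j_i+1}$ in $y_i$. The inequalities of Jackson and Bernstein [7] yield $\|g_{\mathbf j}\|_{C^{rs}_{\rm mix}}\lesssim2^{(rs-k)|\mathbf j|}$.

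Apply (3.4) and Lemma 4.1 with $s=0$ and with $s=k+1$. Splitting the resulting sum at $|\mathbf j|=|\mathbf l|/r$, we find

$$
|\Delta_{\mathbf l}(f_\nu\cdot g\circ G\circ F_\nu)|\lesssim\sum_{\mathbf j}2^{-k|\mathbf j|}\min\big(1,2^{(k+1)(r|\mathbf j|-|\mathbf l|)}\big)\lesssim(1+|\mathbf l|)^{d-1}2^{-k|\mathbf l|/r}.
$$

Summation over $|\mathbf l|>\ell$ proves the claim. $\square$

For $\eta\in\mathbb Z^d$ let $e_\eta(y)=e^{\mathrm i\eta\cdot y}$ and $H(\eta)=\prod_i\max(1,|\eta_i|)$. Parseval's identity gives $\sum_\eta H(\eta)^{2k}|\hat g(\eta)|^2\lesssim\|g\|^2_{C^k_{\rm mix}}$. By Cauchy–Schwarz, every finite signed measure $\Lambda$ on $\Omega_d$ satisfies

$$
|\Lambda g|\lesssim\|g\|_{C^k_{\rm mix}}\|\Lambda\|_{-k},\qquad\|\Lambda\|_{-k}^2:=\sum_\eta H(\eta)^{-2k}|\Lambda e_\eta|^2. \tag{5.1}
$$

**Theorem 5.2 (Almost every source).** *For every ball of sources $B$,*

$$
\Big(\int_B\varepsilon_\ell(G,\nu_a)^2\,da\Big)^{1/2}\lesssim m^{-\alpha}(\log m)^c.
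$$

*Moreover, $\varepsilon_\ell(G,\nu_a)\lesssim m^{-\alpha}(\log m)^c$ for almost every $a$.*

*Proof.* Choose $\omega$ in Lemma 3.2 positive on the $D$ projections of $B$ to $\mathcal A$. Let $\Lambda^a_{\mathbf l}$ be the measure $g\mapsto\Delta^a_{\mathbf l}(g\circ G)$, and put $X=2^{|\mathbf l|/r}$.

By Lemma 4.1, $\|e_\eta\circ G\|_{C^s_{\rm mix}}\lesssim H(\eta)^{rs}$. Lemma 3.2 with $s=0$ and $s=k$ then gives

$$
\mathbb E\|\Lambda^a_{\mathbf l}\|_{-k}^2\lesssim(|\mathbf l|+2)^{2D}\,2^{-|\mathbf l|}\sum_\eta H(\eta)^{-2k}\min\big(1,H(\eta)/X\big)^{2kr}.
$$

Each summand is at most $\max(H(\eta),X)^{-2k}$, and $\#\{\eta:H(\eta)\le Y\}\lesssim Y(\log2Y)^{d-1}$. The sum is therefore $\lesssim X^{1-2k}(\log 2X)^{d-1}$, and

$$
\mathbb E\|\Lambda^a_{\mathbf l}\|_{-k}^2\lesssim(|\mathbf l|+2)^{2D+d-1}\,2^{-2\alpha|\mathbf l|}.
$$

By (5.1), $\varepsilon_\ell(G,\nu_a)\lesssim\sum_{|\mathbf l|>\ell}\|\Lambda_{\mathbf l}^a\|_{-k}$. Minkowski's inequality gives $(\mathbb E\varepsilon_\ell^2)^{1/2}\lesssim\ell^{2D+d}2^{-\alpha\ell}$, which proves the first claim.

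It follows that $\sum_\ell(\ell^{-2D-d-1}2^{\alpha\ell}\varepsilon_\ell)^2$ is integrable over $B$, hence finite almost everywhere. Countably many balls cover $\mathcal A^D$, which proves the second claim. $\square$

### 5.2. Lower Bounds

**Theorem 5.3 (Sharpness; proof in Appendix A).**

1. *If $G$ is invertible, then $\varepsilon_\ell(G,\nu)\gtrsim m^{-\alpha}$ for every source $\nu$.*
2. *For every generator $G$ and every ball of sources $B$, we have $\int_B\varepsilon_\ell(G,\nu_a)\,da\gtrsim m^{-\alpha}$.*
3. *For each $2\le r\le d$, some target has an invertible generator of coupling order $r$ with $\varepsilon_\ell(G,\lambda)\gtrsim m^{-k/r}$.*

Part 3 shows that the exponent in Theorem 5.1 is sharp, and that Theorem 5.2 can fail at individual sources.

*Remark 5.4 (Comparison with Monte Carlo).* The rate $m^{-k/d}$ beats $m^{-1/2}$ only if $k>d/2$; see [10, Section 5.4]. In contrast, $\alpha(k,r)>\frac12$ for all $k$ and $r$. For almost every fixed quadratic source, the transported rule is a deterministic rule that converges faster than Monte Carlo on the whole unit ball of $C^k_{\rm mix}$.

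## 6. The Cost of Invertibility

### 6.1. Main Result

**Theorem 6.1 (Optimal exponents in the two regimes).** *Let $\mu$ be a target on $\Omega_d$.*

1. *There is a generator $G\colon\Omega_{d+1}\to\Omega_d$ of $\mu$ such that, for every $k\ge1$ and almost every $a$,*
$$
\varepsilon_\ell(G,\lambda)\lesssim m^{-k/2}(\log m)^c,\qquad\varepsilon_\ell(G,\nu_a)\lesssim m^{-k/2-1/4}(\log m)^c.
$$
2. *If $\mu$ is not a product measure, then every generator of $\mu$, in any source dimension, satisfies*
$$
\int_B\varepsilon_\ell(G,\nu_a)\,da\gtrsim m^{-k/2-1/4}
$$
*for every ball of sources $B$.*
3. *For almost every $P\in\mathcal P$, every invertible generator of $\mu_P$ and every source $\nu$ satisfy*
$$
\varepsilon_\ell(G,\nu)\gtrsim m^{-\frac12-\frac{2k-1}{2d}}.
$$
*The Knothe–Rosenblatt map attains this rate, up to logarithms, for almost every quadratic source.*

*Proof.* The exponent $\alpha(k,r)$ decreases in $r$, and $\alpha(k,2)=\frac k2+\frac14$. Part 1 follows from Theorems 4.6, 5.1 and 5.2. Part 2 follows from Corollary 4.3 and Theorem 5.3(2). Part 3 follows from Proposition 4.4 and Theorems 5.3(1) and 5.2. $\square$

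For example, let $d=10$ and $k=4$. The exponent guaranteed by [10] is $0.4$. The optimal exponent of invertible generators for a generic target is $0.85$. One auxiliary coordinate raises it to $2.25$.

### 6.2. PAC Bound

Suppose now that $\mu$ is known only through $n$ independent samples.

**Corollary 6.2 (PAC consistency in the augmented regime).** *There is an estimator $\hat G_n\colon\Omega_{d+1}\to\Omega_d$, independent of the quadrature level, with the following property. For every $\mu\in\mathcal T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $\ell\ge1$,*

$$
\sup_{\|g\|_{C^k_{\rm mix}}\le1}\Big|\int g\,d\mu-Q_\ell(g\circ\hat G_n)\Big|\le C\sqrt{\frac{\log(2/\delta)}n}+C\,m^{-k/2}(\log m)^c.
$$

*The constant $C$ depends only on $\mathcal T,d,k$.*

*Proof.* We use a standard minimum distance estimator. Let $\mu_n$ be the empirical measure. The point masses are uniformly bounded in the Hilbert norm $\|\cdot\|_{-k}$. Hence $\mathbb E\|\mu_n-\mu\|_{-k}^2\le C/n$, and changing one sample changes $\|\mu_n-\mu\|_{-k}$ by at most $C/n$. McDiarmid's inequality gives $\|\mu_n-\mu\|_{-k}\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

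Fix a sequence that is dense in $\mathcal T$ for this norm. Let $\hat\mu_n$ be its first member whose distance to $\mu_n$ is within $1/n$ of the infimum. Then $\|\hat\mu_n-\mu\|_{-k}\le2\|\mu_n-\mu\|_{-k}+1/n$.

Let $\hat G_n$ be the generator of $\hat\mu_n$ from Theorem 4.6. The learning error is bounded by (5.1). The quadrature error is bounded by Theorem 5.1, uniformly over $\mathcal T$. $\square$

## 7. Discussion and Outlook

The rate of a smoothly transported sparse grid is controlled by its coupling order. Dependence in the target forces this order to be at least two, and two is always attainable with one auxiliary coordinate. The increase from two to $d$ for generic targets is due to invertibility.

Two questions are not settled here. For non-invertible generators, the lower bound holds on average over every ball of sources, so a generator tuned to one particular source might do better. For the uniform source, we obtain the exponent $k/2$ and do not know whether $k/2+1/4$ is always attainable.

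All rates are asymptotic, and we report no experiments. The constants depend on $d$ and on high derivatives of $f_\mu$, and the mixture in Lemma 4.5 may have exponentially many main components. Corollary 6.2 makes no claim about computational cost. It would be useful to know whether the flows of Remark 4.7 can be trained efficiently.

Finally, the lower bounds concern rules with LtI weights. If $f_\mu$ can be evaluated, applying the sparse grid directly to $gf_\mu$ gives the rate $m^{-k}$ up to logarithms, without any transport.

## References

1. K. Basu and A. B. Owen, *Transformations and Hardy–Krause variation*, SIAM J. Numer. Anal., 54 (2016).
2. J. Beck and W. W. L. Chen, *Irregularities of Distribution*, Cambridge University Press, 1987.
3. J. Chen and Y. Yu, *Diffusion quasi-Monte Carlo*, arXiv:2608.11055.
4. S.-S. Chern and R. K. Lashof, *On the total curvature of immersed manifolds*, Amer. J. Math., 79 (1957).
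5. T. Cui, J. Dick, and F. Pillichshammer, *Quasi-Monte Carlo methods for mixture distributions and approximated distributions via piecewise linear interpolation*, preprint, 2023.
6. M. Dajczer and R. Tojeiro, *Submanifold Theory: Beyond an Introduction*, Springer, 2019.
7. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
8. E. Dupont, A. Doucet, and Y. W. Teh, *Augmented neural ODEs*, NeurIPS, 2019.
9. O. G. Ernst, H. Gottschalk, T. Kowalewitz, and P. Krüger, *Learning to integrate*, arXiv:2506.11801.
10. H. Gottschalk, E. Partow, and T. J. Riedlinger, *Consistency of learned sparse grid quadrature rules using NeuralODEs*, arXiv:2507.01533.
11. E. Hlawka, *Über Integrale auf konvexen Körpern I*, Monatsh. Math., 54 (1950).
12. V. N. P. Ho, A. B. Owen, and Z. Pan, *Quasi-Monte Carlo with one categorical variable*, preprint, 2025.
13. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
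14. J. P. Imhof, *On the method for numerical integration of Clenshaw and Curtis*, Numer. Math., 5 (1963).
15. N. Kargas and N. D. Sidiropoulos, *Learning mixtures of smooth product distributions: identifiability and algorithm*, arXiv:1904.01156.
16. I. Klebanov and T. J. Sullivan, *Transporting higher-order quadrature rules*, arXiv:2308.10081.
17. D. Krieg and E. Novak, *A universal algorithm for multivariate integration*, Found. Comput. Math., 17 (2017).
18. S. Liu, *Transport quasi-Monte Carlo*, arXiv:2412.16416.
19. Y. Marzouk, Z. Ren, and J. Zech, *Distribution learning via neural differential equations: minimal energy regularization and approximation theory*, arXiv:2502.03795.
20. E. Novak and K. Ritter, *High dimensional integration of smooth functions over cubes*, Numer. Math., 75 (1996).
21. A. Spantini, D. Bigoni, and Y. Marzouk, *Inference via low-dimensional couplings*, J. Mach. Learn. Res., 19 (2018).
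22. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
23. Z. Zeng and J. Chen, *Flow matching transport for quasi-Monte Carlo integration*, arXiv:2601.01072.

## Appendix A. Proof of the Lower Bounds

We test the rule on functions that oscillate in a single target coordinate. The phase is chosen so that, after composition with the transport, it meets an aliasing frequency of the sparse grid along a curve.

We use three standard facts about integrals $\int_{\mathbb R^q}b(t)e^{\mathrm iN\varphi(t)}dt$ with $b$ smooth of compact support and $\varphi$ smooth and real [13, Section 7.7], [22, Chapter VIII]. All three hold locally uniformly in additional smooth parameters.

- **(S1)** If $\nabla\varphi\ne0$ on $\operatorname{supp}b$, the integral is $O(N^{-s})$ for every $s$. We write this as $O(N^{-\infty})$.
- **(S2)** If $\det\nabla^2\varphi\ne0$ on $\operatorname{supp}b$, the integral is $O(N^{-q/2})$, uniformly under the addition of linear functions to $\varphi$.
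- **(S3)** If the only critical point is $t_0$, and it is nondegenerate with signature $\varsigma$ and $\varphi(t_0)=0$, the integral equals
$$
(2\pi/N)^{q/2}e^{\mathrm i\pi\varsigma/4}\,|\det\nabla^2\varphi(t_0)|^{-1/2}\big(b(t_0)+O(N^{-1})\big).
$$

Functions on $\Omega_r$ are written in the angles $\theta$, where $x_j=(1-\cos\theta_j)/2$. Their gradients and Hessians refer to $\theta$.

### A.1. Aliasing

For $u\in C^\infty_c((0,\pi)^r)$ let $\hat u(\xi)=\int u\,e^{-\mathrm i\xi\cdot\theta}d\theta$. Reflecting $u$ evenly in each variable gives

$$
u(\theta)=\pi^{-r}\sum_{\xi\in\mathbb Z^r}\hat u(\xi)\prod_j\cos\xi_j\theta_j. \tag{A.1}
$$

**Lemma A.1 (An isolated aliasing frequency).** *Let $\zeta\in\mathbb Z^r$ have no zero entry, and let $L\in\mathbb N$. There is $\tau>0$ with the following property. Let $b\in C_c^\infty((0,\pi)^r)$, and let $\Psi$ be smooth and real with $|\nabla\Psi-\zeta|_\infty\le\tau/2$ on $\operatorname{supp}b$. Put $N=2^n$ and $u=be^{\mathrm iN\Psi}$. Then, for $rn-L\le\ell<rn$ and $n\to\infty$, the $r$-dimensional rule satisfies*

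$$
(I-Q_\ell)u=(-1)^rI\big(ue^{-\mathrm iN\zeta\cdot\theta}\big)+O\big(N^{-1}\|\hat u\|_\infty\big)+O(N^{-\infty}).
$$

*Proof.* Choose an integer $c_1$ with $2^{c_1}\ge2|\zeta|_\infty$. Set $c_2=L+(r-1)c_1$ and $\tau=2^{-c_2-2}$. By (A.1),

$$
(I-Q_\ell)u=\pi^{-r}\sum_\xi\hat u(\xi)E(\xi),\qquad E(\xi)=\sum_{|\mathbf l|>\ell}\prod_j\delta_{l_j}(\xi_j),
$$

where $\delta_l(\xi_j)=(U_l-U_{l-1})(\cos\xi_j\theta)$. The number $E(\xi)$ is the error for a function bounded by one, so $|E(\xi)|\lesssim\ell^r$.

Let $W=\{\xi:|\xi-N\zeta|_\infty\le\tau N\}$. For $\xi\notin W$, the gradient of $N\Psi-\xi\cdot\theta$ has norm at least $\frac12|\xi-N\zeta|_\infty$ on $\operatorname{supp}b$. Integration by parts gives $|\hat u(\xi)|\le C_s|\xi-N\zeta|^{-s}$ for all $s$. These frequencies contribute $O(N^{-\infty})$.

Now let $\xi\in W$. Then $|\xi_j|\le2^{n+c_1}$, so (3.1) gives $\delta_l(\xi_j)=0$ for $l>n+c_1$. Since $|\mathbf l|>rn-L$, only the boundedly many $\mathbf l$ with $n-c_2<l_j\le n+c_1$ for all $j$ contribute to $E(\xi)$.

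For $l\ge n-c_2$, both $N\zeta_j$ and $2^{l}$ are multiples of $4\tau N$. If $2^{l+1}$ divides $N\zeta_j$, then $[\xi_j]_l=|\xi_j-N\zeta_j|$. Otherwise $[\xi_j]_l\ge3\tau N$. Let $2^{l_j^*}$ be the largest power of two dividing $N\zeta_j$. For the contributing levels, (3.1) gives

$$
\delta_l(\xi_j)=-\mathbb 1_{\{l=l_j^*\}}\,\sigma(\xi_j-N\zeta_j)+O(N^{-2}).
$$

The index $\mathbf l^*$ does contribute, because $n\le l_j^*\le n+c_1$ and $|\mathbf l^*|\ge rn>\ell$. The sequence $\sigma$ is summable, and each $\xi_j$ takes $O(N)$ values in $W$. Hence

$$
\sum_{\xi\in W}\Big|E(\xi)-(-1)^r\prod_j\sigma(\xi_j-N\zeta_j)\Big|\lesssim N^{-1}.
$$

Finally, applying (A.1) to $ue^{-\mathrm iN\zeta\cdot\theta}$ and integrating gives

$$
\pi^{-r}\sum_\xi\hat u(\xi)\prod_j\sigma(\xi_j-N\zeta_j)=I\big(ue^{-\mathrm iN\zeta\cdot\theta}\big).\qquad\square
$$

### A.2. Curvature in the Angle Variables

Theorem 5.3 has no curvature hypothesis because the cosine substitution always creates curvature. To show this we use the following result; see [4, Lemma 2] and [6, Chapter 7].

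Suppose that the Gauss map of a smooth hypersurface $M\subset\mathbb R^r$ has constant rank $\rho$ on an open set $U\subset M$. Then the connected components of its fibres in $U$ are open subsets of affine subspaces of dimension $r-1-\rho$. If a segment in such a component has an endpoint in $M$, the rank at that endpoint is also $\rho$.

**Lemma A.2 (A curved point with rational normal).** *Let $\phi$ be smooth and real on $\Omega_r$, and suppose that all its first derivatives in $x$ are nonzero at some point. Then there are $p\in(0,\pi)^r$ and $\zeta\in\mathbb Z^r$, with no zero entry, such that $\nabla\phi(p)$ is a nonzero multiple of $\zeta$ and $\nabla^2\phi(p)$ is nondegenerate on $\zeta^\perp$.*

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. As a function of $\theta\in\mathbb R^r$, $\phi$ is smooth, even and $2\pi$-periodic in each variable. In particular $\partial_{\theta_j}\phi=0$ whenever $\theta_j\in\pi\mathbb Z$.

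Let $\mathcal O$ be the nonempty open set on which all $\partial_{\theta_j}\phi$ are nonzero. By Sard's theorem, some regular level set $M$ meets $\mathcal O$. Let $\rho$ be the maximal rank of its Gauss map on $M\cap\mathcal O$, and let $U\subset M\cap\mathcal O$ be the open set where this rank is attained.

Suppose that $\rho<r-1$. Take a maximal open segment in a fibre of the Gauss map in $U$. A finite endpoint would lie in the closed set $M$ and have the same normal, so it would lie in $\mathcal O$. By the result above it would have rank $\rho$, and so lie in $U$. The segment could then be extended. Hence the segment is a whole line contained in $\mathcal O$. This is impossible, since every line meets one of the hyperplanes $\theta_j\in\pi\mathbb Z$.

So the Gauss map is a local diffeomorphism on $U$. Its image contains a rational direction, and the second fundamental form at the corresponding point is nondegenerate. By symmetry and periodicity we can move this point into $(0,\pi)^r$. $\square$

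### A.3. Proof of Theorem 5.3

*Step 1: the phase.* Fix a source $\nu$ and let $\Phi=G\circ F_\nu$. Choose $i$ and a set $S$ of $r$ variables such that $\phi=\Phi_i$ has nonzero derivatives in all variables of $S$ at some point. Apply Lemma 4.2, and then Lemma A.2 to the function $x_S\mapsto\phi(x_S,0)$. We obtain $p$ and $\zeta$. Whenever the angles of $x_S$ are near $p$, the function $\phi$ depends only on $x_S$.

Near $p$ use the coordinates $(v,t)$, where $v=\phi$ and $t$ is the orthogonal projection of $\theta-p$ onto $\zeta^\perp$. Write $\zeta\cdot\theta=\Theta(v,t)$ and $v_0=\phi(p)$. At $(v_0,0)$ we have $\partial_v\Theta\ne0$ and $\partial_t\Theta=0$. Moreover, $\partial_t^2\Theta$ is a nonzero multiple of $\nabla^2\phi(p)|_{\zeta^\perp}$, hence nondegenerate.

For $v$ near $v_0$, the function $\Theta(v,\cdot)$ thus has a unique critical point $t(v)$ near $0$. Define

$$
\psi(v)=\Theta(v,t(v)),\qquad\Psi=\psi\circ\phi.
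$$

The function $\Psi-\zeta\cdot\theta=\psi(v)-\Theta(v,t)$ vanishes, together with its gradient, on the curve $\Gamma=\{(v,t(v))\}$. Also, $\psi'(v_0)\ne0$, and $\nabla^2\Psi(p)|_{\zeta^\perp}=-\partial_t^2\Theta(v_0,0)$ is nondegenerate. For $r=1$ there is no variable $t$, and $\Psi=\zeta\theta$.

*Step 2: the local error.* Put $n=\lfloor\ell/r\rfloor+1$ and $N=2^n$, so that $N\asymp2^{\ell/r}$. Let $V$ be a sufficiently small neighbourhood of $p$. Let $b\in C_c^\infty(V)$ be nonnegative, and set $u=be^{\mathrm iN\Psi}$.

Lemma A.1 applies with $L=D$. By (S2) on the hyperplanes parallel to $\zeta^\perp$, we have $\|\hat u\|_\infty\lesssim N^{-(r-1)/2}$. We evaluate the main term by (S3) in $t$, for each fixed $v$. For $\ell-(D-r)\le\ell'\le\ell$, this gives

$$
(I-Q_{\ell'})\big(be^{\mathrm iN\Psi}\big)=c_0\,N^{-(r-1)/2}\Big(\int_\Gamma b\,d\vartheta+O(N^{-1})\Big). \tag{A.2}
$$

Here $\vartheta$ is a measure with positive smooth density on $\Gamma$. The constant $c_0$ has modulus one and depends only on $r$ and the signature of $\partial_t^2\Theta$.

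*Step 3: proof of part 1.* Let $G$ be invertible. Take $b(p)>0$, regard $b$ as a function on $\Omega_d$ that depends only on $x_S$, and set

$$
g(y)=(b/f_\nu)\big(\Phi^{-1}(y)\big)\,e^{\mathrm iN\psi(y_i)}.
$$

Only derivatives in $y_i$ act on the exponential, so $\|g\|_{C^k_{\rm mix}}\lesssim N^k$. The function $f_\nu\cdot g\circ\Phi=be^{\mathrm iN\Psi}$ depends only on $x_S$. On such functions the $d$-dimensional rule equals the $r$-dimensional rule of the same level. By (A.2),

$$
\varepsilon_\ell(G,\nu)\gtrsim N^{-k-(r-1)/2}\asymp2^{-\alpha\ell}\gtrsim m^{-\alpha}.
$$

*Step 4: proof of part 2.* Without an inverse, the cut-off $b$ cannot be built into $g$. Averaging over the source will localize the error instead.

Let $a^0$ be the centre of $B$. Carry out Step 1 for $\nu_{a^0}$, and put $\phi_a=G_i\circ F_{\nu_a}$. Keep $\zeta$ fixed. For $a$ near $a^0$, the implicit function theorem gives $\psi_a$, $\Gamma_a$ and $\Psi_a=\psi_a\circ\phi_a$, all depending smoothly on $a$. After shrinking $V$, (A.2) holds uniformly for these $a$, with the same $c_0$. Note that $\Psi_a(x)$ is defined at every $x\in\Omega_D$ for which $\phi_a(x)$ is near $v_0$.

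Let $x^*\in\Omega_D$ be a point whose $S$-coordinates have the angles $p$. The function $\Psi_a-\zeta\cdot\theta$ and its $\theta$-gradient vanish on $\Gamma_a$ for all $a$. Differentiating in $a$ shows that $\partial_a\Psi_a(x^*)=0$ at $a=a^0$. Hence, at $a=a^0$ and for every $x\in\Omega_D$ with $\phi_{a^0}(x)=v_0$,

$$
\partial_a\Psi_a(x)=\psi_{a^0}'(v_0)\big(\partial_a\phi_a(x)-\partial_a\phi_a(x^*)\big),
$$

where

$$
\partial_{a_j}\phi_a(x)=\partial_jG_i(F_{\nu_a}x)\;x_j(1-x_j)\;(1,x_j)\in\mathbb R^2.
$$

For $j\in S$, the vector $\partial_{a_j}\phi_a(x^*)$ is a nonzero multiple of $(1,x_j^*)$. Therefore $\partial_a\Psi_a(x)=0$ forces $x_S=x_S^*$.

Choose $b\in C_c^\infty(V)$ with $0\le b\le1$ and $b=1$ near $p$. By compactness, there are nonnegative smooth bumps $\beta$ around $a^0$, supported in $B$, and $\chi$ around $v_0$, such that $\partial_a\Psi_a(x)\ne0$ on the support of

$$
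(a,x)\mapsto\beta(a)\,\chi(\phi_a(x))\,(1-b(x_S)).
$$

Define $g_a(y)=\chi(y_i)e^{\mathrm iN\psi_a(y_i)}$, so that $\|g_a\|_{C^k_{\rm mix}}\lesssim N^k$. Let $h_a=f_{\nu_a}\cdot g_a\circ G\circ F_{\nu_a}$. By (S1) in the variable $a$,

$$
\sup_{x\in\Omega_D}\Big|\int\beta(a)\,(1-b(x_S))\,h_a(x)\,da\Big|=O(N^{-\infty}).
$$

This function remains negligible after applying $I-Q_\ell$, whose total variation is $O(\ell^D)$.

The remaining part factors as $bh_a=u_a(x_S)\,w_a(x_{S^c})$, with

$$
u_a=b\,\chi(\phi_a)\,e^{\mathrm iN\Psi_a}\prod_{j\in S}F'_{a_j}(x_j),\qquad w_a=\prod_{j\notin S}F'_{a_j}(x_j).
$$

The rules $U_l$ with $l\ge1$ integrate quadratics exactly. Hence

$$
(I-Q_\ell)(u_aw_a)=\sum_{\mathbf l\in\{0,1\}^{D-r}}(\Delta_{\mathbf l}w_a)\,(I-Q_{\ell-|\mathbf l|})u_a,\qquad\sum_{\mathbf l\in\{0,1\}^{D-r}}\Delta_{\mathbf l}w_a=1.
$$

By (A.2), the first sum equals $c_0N^{-(r-1)/2}(A(a)+O(N^{-1}))$, where $A$ is continuous and nonnegative with $A(a^0)>0$. Consequently,

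$$
N^k\int_B\varepsilon_\ell(G,\nu_a)\,da\gtrsim\Big|\int\beta(a)\,(I-Q_\ell)h_a\,da\Big|\gtrsim N^{-(r-1)/2}.
$$

This proves part 2.

*Step 5: proof of part 3.* Let $\chi\in C_c^\infty((0,\pi)^r)$ equal one on a ball. In the angle variables, let $G$ act by

$$
\theta_1\mapsto\theta_1+q^{-1}\chi(\theta_1,\dots,\theta_r)\,(\theta_2+\dots+\theta_r),
$$

and let it fix all other coordinates. For a large integer $q$, this is a smooth diffeomorphism of $\Omega_d$ with coupling order $r$. It generates the target $G_*\lambda$.

Take a nonnegative bump $b\neq0$ supported in the ball, and put $\zeta=(q,1,\dots,1)$. The function $g(y)=b(G^{-1}y)\,e^{\mathrm iNq\theta(y_1)}$ satisfies $\|g\|_{C^k_{\rm mix}}\lesssim N^k$ and $g\circ G=be^{\mathrm iN\zeta\cdot\theta}$. Lemma A.1 gives

$$
(I-Q_\ell)(g\circ G)=(-1)^rIb+O(N^{-1}).
$$

Hence $\varepsilon_\ell(G,\lambda)\gtrsim N^{-k}\gtrsim m^{-k/r}$. $\square$
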